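# The Cost of Few Noise Levels for Diffusion Models on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models learn a distribution on a $d$-dimensional, $\beta$-smooth manifold at rates governed by $d$. Tang and Yang (2024) proved this in continuous time for the Langevin model, which uses the score at one noise level $\sigma$, and for the forward-backward model, which uses many. We study the number of score evaluations that such guarantees require. The dimensions are fixed, the score estimate is a black box with polynomially small $L^q$ error for a fixed $q<\infty$, and the sampler may store $m$ data points.

With one noise level, every sampler needs $m^{-1/d}\sigma^{-1/\beta}$ evaluations in the worst case, up to logarithms, to draw from the $\sigma$-smoothed distribution. This holds even with a Poincaré inequality and a warm start. With $K$ prescribed levels ending at $\sigma$, and in codimension at least two, the lower bound is $m^{-1/d}\sigma^{-1/\beta^K}$. Both bounds are attained up to logarithms when the density is Lipschitz and the score error is at most a sufficiently high power of $\sigma$. Under all these conditions, $(1+o(1))\log\log(1/\sigma)/\log\beta$ noise levels are necessary and sufficient for sampling with polylogarithmically many evaluations and stored points.

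## 1 Introduction

Score-based generative models produce samples by repeatedly evaluating an estimate of the score of a Gaussian-smoothed data distribution. Langevin diffusion models do so at a single noise level, while annealed and forward-backward models pass through many. Song and Ermon (2019) gave two reasons for using many levels. A single Langevin diffusion may mix slowly between modes, and a score learned at small noise is unreliable away from the data.

Tang and Yang (2024) analyzed both kinds of model for data on an unknown smooth manifold. For the Langevin model they excluded slow mixing by assuming a Poincaré inequality and a warm start. They then showed that a fourth-moment bound on the score error suffices: after time $O(\log n)$, the diffusion has Wasserstein error $\widetilde O(\sigma)$, where $\sigma$ is a negative power of the sample size $n$. In continuous time, both models therefore adapt to the manifold and both run for logarithmic time. The authors left open how far the Langevin model can be improved and what discretization costs.

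This leads to the following question: *When mixing is fast and the score is accurately estimated, can a single noise level be made as cheap as many? If it cannot, how many levels does a smooth manifold require?*

**Related works.** Statistical rates under low-dimensional structure are given by Oko et al. (2023), Tang and Yang (2024), Azangulov et al. (2024) and Fu et al. (2026). When all noise levels are available, Chen et al. (2026) sample from $L^2$-accurate scores with a number of evaluations that is polylogarithmic in the target accuracy.

For a single score, Lee et al. (2022) and Koehler and Vuong (2023) obtain guarantees under $L^2$ error from warm or data-based starts. Cao et al. (2026) show that Langevin dynamics can fail under $L^q$ error in high dimension. Gu et al. (2026) prove an algorithm-independent obstruction for errors with heavier than sub-Gaussian tails. In our setting the continuous-time diffusion succeeds, and the issue is its cost.

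The closest lower bounds are those of Xun and Price (2026), whose oracle model we adapt. They show that $\widetilde\Omega(\sqrt D)$ evaluations are needed in dimension $D$, and that as many noise levels are needed within a polynomial budget. Later bounds of this kind appear in Kou and Wang (2026) and in the preprints arXiv:2612.27482 and arXiv:2612.31494. We share with Xun and Price the idea that an $L^q$-accurate score may be uninformative where the density is small. Their hardness comes from growing dimension. Ours occurs in fixed dimension, grows polynomially in $1/\sigma$, and has an exponent determined by the smoothness of the manifold.

**Our contributions.** We consider arbitrary adaptive samplers that store $m$ data points and make $Q$ black-box score evaluations. All lower bounds are worst case over the distribution and the accurate score estimate.

1. At one noise level $\sigma$, the Wasserstein error remains at least of order $m^{-\beta/d}$ until $Q$ reaches $m^{-1/d}\sigma^{-1/\beta}$, up to logarithms (Theorem 1).
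2. In codimension at least two, the same threshold for $Q$ reappears at any level that lies below the $\beta$-th power of the preceding level by a polylogarithmic factor (Theorem 2). Consequently, with polynomially accurate scores, no bounded number of levels gives a polynomial convergence rate at polylogarithmic cost (Corollary 1).
3. For Lipschitz densities and sufficiently accurate scores, an explicit sampler matches these bounds up to logarithms (Theorem 3 and Corollary 2). If the error is equally small in supremum norm, one level and polylogarithmically many evaluations suffice.

## 2 Diffusion Models and Score Evaluations

### 2.1 Langevin and forward-backward diffusion models

For a distribution $p$ on $\mathbb R^D$, write $p_s=p*\mathcal N(0,s^2I_D)$. The Langevin model runs
$$dX_t=S(X_t)\,dt+\sqrt2\,dB_t,$$
where $S$ estimates $\nabla\log p_\sigma$. The scores of the Ornstein–Uhlenbeck forward process are rescalings of $\nabla\log p_s$. Thus the forward-backward model with early stopping also targets $p_\sigma$, up to scaling, but uses scores at levels $s\ge\sigma$.

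Fix $q\in[2,\infty)$ and an accuracy $\eta>0$, and put $\lambda=\log(1/\eta)$. A *schedule* is a sequence
$$1\ge\sigma_1>\cdots>\sigma_K=\sigma\ge\eta,$$
chosen before sampling. The Langevin model has $K=1$.

**Definition (Accurate scores).** Measurable maps $S_1,\dots,S_K:\mathbb R^D\to\mathbb R^D$ are *$\eta$-accurate* for $p$ if
$$\|S_k-\nabla\log p_{\sigma_k}\|_{L^q(p_{\sigma_k})}\le\eta\qquad\text{for all }k.$$

Score matching controls this error for $q=2$, and Tang and Yang use $q=4$. In statistical applications $\eta$ is a negative power of $n$, so $\lambda\asymp\log n$.

### 2.2 Samplers

**Definition (Sampler).** Let $m,Q\ge1$. An *$(m,Q)$-sampler* is a randomized algorithm that receives $m$ independent points from $p$, adaptively evaluates $S_k(x)$ at no more than $Q$ pairs $(k,x)$, and returns $X\in\mathbb R^D$. It knows the schedule and all model constants, and its other computation is unrestricted. We write $\widehat p$ for the law of $X$ given the stored points.

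The stored points allow for data-based initializations, including the kernel density initialization of Tang and Yang. We measure error by $d_{\rm TV}(\widehat p,p_\sigma)$ and by the adversarial losses
$$d_\gamma(\widehat p,p)=\sup\Big\{\int f\,d(\widehat p-p):\ |f(x)-f(y)|\le|x-y|^\gamma\Big\},\qquad 0<\gamma\le1 .$$
The loss $d_1$ is the 1-Wasserstein distance. Expectations of these errors are over the stored points.

## 3 Main Results

Constants $c,C>0$ depend only on $d,D,\alpha,\beta,q$ and the constant $L$ below. In particular, they do not depend on $K$, $m$, $Q$ or the schedule. Throughout, $\eta$ is below a sufficiently small constant.

### 3.1 Assumptions

Let $1\le d<D$, $\beta\ge2$ and $0\le\alpha\le\beta-1$. The class $\mathcal P$ consists of the distributions that satisfy the three assumptions of Tang and Yang (2024) with a common constant $L$.

**Assumption A (Manifold).** The support $\mathcal M\subset\mathbb B_L(0)$ is a compact $d$-dimensional submanifold without boundary, with reach at least $1/L$. At each point, the inverse of the projection onto the tangent space is defined on a ball of radius $1/L$ and has $\beta$-Hölder norm at most $L$.

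**Assumption B (Density).** The density $f$ with respect to the volume measure is at least $1/L$. In these parametrizations it has $\alpha$-Hölder norm at most $L$.

**Assumption C (Poincaré inequality).** For all smooth $\varphi$, we have $\operatorname{Var}_p\varphi\le L\,\mathbb E_p|\nabla\varphi|^2$. In particular, $\mathcal M$ is connected.

As usual for minimax lower bounds, $L$ is taken sufficiently large in terms of $d,D,\beta$.

### 3.2 Langevin diffusion model

**Theorem 1 (One noise level).** *Let $K=1$ and suppose that*
$$Q\le \lambda^{-2}\,m^{-1/d}\sigma^{-1/\beta}.$$
*For every $(m,Q)$-sampler there are $p\in\mathcal P$ and an $\eta$-accurate score $S$ such that*
$$\mathbb E\,d_{\rm TV}(\widehat p,p_\sigma)\ge c,\qquad \mathbb E\,d_\gamma(\widehat p,p)\ge c\,m^{-\beta\gamma/d}\quad\text{for all }\gamma\in(0,1].$$
*The score satisfies $\|S\|_\infty\le C\sqrt\lambda/\sigma$ and vanishes at distance at least $C\sigma\sqrt\lambda$ from $\mathcal M$. The conclusion persists if the sampler is also given a distribution $p^{\rm warm}\le Cp_\sigma$ and unlimited draws from it.*

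The quantity $m^{-\beta\gamma/d}$ is the manifold term of the minimax rate for $m$ observations (Tang and Yang, 2023). Below the threshold, the score therefore gives no improvement in this term over the stored points alone.

Taking $q=4$ and $\eta=\sigma$, the hard instances have the warm start, Poincaré inequality, fourth-moment accuracy and order of score bound used in Theorem 1 of Tang and Yang (2024). Any implementation that derives their error $\widetilde O(\sigma)$ from these properties must satisfy
$$mQ^d=\widetilde\Omega(\sigma^{-d/\beta}).$$
For their choice $\sigma=n^{-1/(8+d)}$ and polylogarithmic $m$, this means $\widetilde\Omega(n^{1/(\beta(8+d))})$ evaluations. Making $Q$ polylogarithmic requires about $\sigma^{-d/\beta}$ stored points. Up to logarithms, that is enough to estimate the manifold explicitly to accuracy $\sigma$ (Aamari and Levrard, 2019).

### 3.3 Models with several noise levels

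Set $\sigma_0=1$ and $\sigma_{K+1}=0$, and define
$$h_j=\min\{\sigma_{j-1},\ m^{-1/d}/Q\},\qquad 1\le j\le K+1 .$$

**Theorem 2 (A gap in the schedule).** *Let $D\ge d+2$, and suppose that for some $j\in\{1,\dots,K+1\}$,*
$$h_j^\beta\ge\lambda^{2\beta+1}\sigma_j. \tag{1}$$
*For every $(m,Q)$-sampler there are $p\in\mathcal P$ and $\eta$-accurate scores such that*
$$\mathbb E\,d_\gamma(\widehat p,p)\ge c\,(h_j/\lambda^2)^{\beta\gamma}\quad\text{for all }\gamma\in(0,1].$$
*If $j\le K$, then also $\mathbb E\,d_{\rm TV}(\widehat p,p_\sigma)\ge c$. A warm start may be supplied as in Theorem 1.*

Thus, if $\sigma_j\le\lambda^{-2\beta-1}\sigma_{j-1}^\beta$, about $m^{-1/d}\sigma_j^{-1/\beta}$ evaluations are needed, however many levels lie above and below the gap. Applying the theorem to every gap gives a bound that no choice of levels can avoid.

**Corollary 1 (Arbitrary schedules).** *Let $D\ge d+2$. For every schedule with $K$ levels and every $(m,Q)$-sampler, there are $p\in\mathcal P$ and $\eta$-accurate scores such that*
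$$\mathbb E\,d_\gamma(\widehat p,p)\ge c\,\big(\lambda^5m^{1/d}Q\big)^{-\gamma\beta^{K+1}}\quad\text{for all }\gamma\in(0,1].$$

In particular, suppose that $\eta$ is a negative power of $n$ and that $m$ and $Q$ are polylogarithmic in $n$. Then any polynomial rate in $n$ requires $K\ge(1-o(1))\log\log n/\log\beta$.

### 3.4 A matching sampler

**Theorem 3 (Upper bound).** *Let $\alpha\ge1$. There is $A_0=A_0(D,\beta)$ such that the following holds for all sufficiently small $\sigma$.*

*(a) Suppose that $\eta\le\sigma^{A_0}$, and that $j\le K$ satisfies $\sigma_{k+1}\ge\sigma_k^\beta$ for all $j\le k<K$. For every $m\ge1$ there is an $(m,Q)$-sampler with*
$$Q\le C\log^3(1/\sigma)\,\big(1+m^{-1/d}\sigma_j^{-1/\beta}\big)$$
*such that, for all $p\in\mathcal P$, all $\eta$-accurate scores and all $\gamma\in(0,1]$,*
$$\mathbb E\,d_{\rm TV}(\widehat p,p_\sigma)\le C\sigma,\qquad \mathbb E\,d_\gamma(\widehat p,p)\le C\sigma^\gamma .$$

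*(b) If $K=1$ and $\sup_x|S(x)-\nabla\log p_\sigma(x)|\le\sigma^{A_0}$, the same errors are attained with $m=1$ and $Q\le C\log^3(1/\sigma)$.*

For $K=1$, part (a) matches Theorem 1 in every codimension. Part (b) shows that replacing a uniform bound on the score error by a moment bound, which suffices in continuous time, raises the cost from polylogarithmic to polynomial.

Fix $A\ge A_0$ and put $\eta=\sigma^A$. Let $Q^*(K,m,\sigma)$ be the least $Q$ for which some $K$-level schedule ending at $\sigma$ and some $(m,Q)$-sampler have worst-case error $\mathbb E\,d_{\rm TV}(\widehat p,p_\sigma)$ below the constant $c$ of Theorem 2.

**Corollary 2 (Optimal cost of $K$ levels).** *Let $\alpha\ge1$ and $D\ge d+2$. For small $\sigma$ and all $K,m\ge1$,*
$$\lambda^{-5}\,m^{-1/d}\sigma^{-1/\beta^K}\ \le\ Q^*(K,m,\sigma)\ \le\ C\lambda^3\big(1+m^{-1/d}\sigma^{-1/\beta^K}\big).$$
*Hence $(1+o(1))\log\log(1/\sigma)/\log\beta$ levels are necessary and sufficient for $m$ and $Q$ both to be polylogarithmic in $1/\sigma$.*

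## 4 Technical Highlights

**One level: following the manifold.** A moment bound constrains the score only in a tube of width about $\sigma$ around $\mathcal M$. Polynomial extrapolation stays in this tube over a distance $\sigma^{1/\beta}$, whereas the stored points are $m^{-1/d}$ apart. Hidden paths are a familiar source of lower bounds in optimization (Vavasis, 1993; Bubeck and Mikulincer, 2020). The difficulty here is that a sampler can attempt long jumps and learn from its misses. We perturb the manifold at all scales and connect the successful queries into a forest. A recursion across scales bounds the length of this forest, with long edges truncated, by $\widetilde O(Q\sigma^{1/\beta})$.

**Several levels: a double helix.** The manifold is one strand of a thin double helix. The scores below the gap display both strands symmetrically, which is consistent with accuracy because the false strand carries no mass. We insert random half-turns in nested shells. Identifying the true strand inside the shells then requires the parity of all the half-turns, and each evaluation reveals at most one. Above the gap, the rapid rotation averages out so well that a single fixed score is accurate for every choice of half-turns.

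**The sampler.** Derivatives of the score at level $s$ give the moments of a clean point conditional on its noisy version. We use these moments in a local polynomial regression, in the spirit of Aamari and Levrard (2019), and locate the manifold to accuracy $s^\beta$. This permits either a predictor–corrector step of length $s^{1/\beta}$ (Allgower and Georg, 1990) or a descent to level $s^\beta$. The density is corrected by the Poisson rejection method of Beskos and Roberts (2005), in the first-order form of Chen et al. (2026).

## 5 Discussion

The two models of Tang and Yang both adapt statistically to a manifold, but their worst-case costs differ exponentially in $\log(1/\sigma)$. This difference persists under a Poincaré inequality and a warm start. It arises because an accurate score need not locate the manifold from far away.

The lower bounds concern black-box access to a worst-case accurate score. A particular trained network might extrapolate well outside the tube, but this cannot be deduced from a polynomially small moment bound on its error. The upper bound needs more accuracy than Tang and Yang obtain at their choice of $\sigma$, so we do not claim to implement their estimator at that cost. We also leave open the optimal cost for $\alpha<1$, the case of several levels in codimension one, and the dependence on $D$.

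---

# Supplementary Materials

**Notation.** The vector $Z$ is standard Gaussian in $\mathbb R^D$, and $\phi_s$ is the density of $sZ$. We write $\operatorname{Proj}$ for the nearest-point projection onto $\mathcal M$, and $\Pi_y$ for the orthogonal projector onto $T_y\mathcal M$. Points are written $x=(u,v)\in\mathbb R^d\times\mathbb R^{D-d}$. For a cube $I$, the set $tI$ is the closed concentric cube dilated by $t$. The norm $\|\cdot\|_{C^\beta}$ involves derivatives up to order $\lceil\beta\rceil-1$.

## A Regularity of Submanifolds and Hard Instances

### A.1 Geometric facts

We use three standard consequences of Assumptions A and B; see Tang and Yang (2024, Appendix A) and Federer (1959, Theorem 4.8).

**(F1)** For $y\in\mathcal M$ and $t>0$, we have $c\min(t,1)^d\le p(\mathbb B_t(y))\le Ct^d$. In a ball of constant radius around $y$, the manifold is parametrized by $z\mapsto y+z+N_y(z)$, $z\in T_y\mathcal M$. Here $N_y$ is normal to $T_y\mathcal M$, with $|N_y(z)|\le C|z|^2$ and $\|dN_y(z)\|\le C|z|$.

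**(F2)** If $t=\operatorname{dist}(x,\mathcal M)$ is at most half the reach, then for all $y\in\mathcal M$,
$$\tfrac12|y-\operatorname{Proj}x|^2\le|y-x|^2-t^2\le\tfrac32|y-\operatorname{Proj}x|^2 .$$

**(F3)** There are constants $r_0\in(0,1/(100L)]$ and $\varepsilon_0>0$ with the following property. Let $\operatorname{dist}(z,\mathcal M)\le\varepsilon_0$, and take a $d$-plane whose projector is within $\varepsilon_0$ of $\Pi_{\operatorname{Proj}z}$. Use orthonormal coordinates centered at $z$, with $u$ in that plane. Then $\mathcal M\cap\{|u|,|v|\le10r_0\}$ is the graph of a function $g$ on $\{|u|\le10r_0\}$, with
$$\|g\|_{C^\beta}\le C,\qquad\|\nabla g\|\le1/4,\qquad|g(0)|\le r_0/10 .$$
We call this a *chart at $z$*. Its existence follows by applying the inverse function theorem to the parametrization in (F1).

### A.2 Hard instances

Fix a smooth closed convex hypersurface $\mathcal M_0\subset\mathbb R^{d+1}\times\{0\}$ whose intersection with $[-3,3]^d\times\{|v|\le2\}$ is $[-3,3]^d\times\{0\}$. Let $p^0$ be its uniform distribution, and let $\mathcal B=[-2,2]^d\times\{|v|\le1\}$. A point $(u,v)$ lies *above* a set $I\subset\mathbb R^d$ if it belongs to $\mathcal B$ and $u\in I$.

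Call a smooth $g:\mathbb R^d\to\mathbb R^{D-d}$ *admissible* if it is supported in $[-3/2,3/2]^d$ and $\|g\|_{C^\beta}\le c_0$, where $c_0$ is a small constant. Fix a smooth function $\vartheta$ supported in $\{|v|\le1\}$ with $\vartheta(0)=1$, and set
$$\Psi_g(u,v)=(u,v+\vartheta(v)g(u)),\qquad\mathcal M_g=\Psi_g(\mathcal M_0),\qquad p^g=(\Psi_g)_\#p^0 .$$
Thus $\mathcal M_g$ is obtained by replacing the flat piece with the graph of $g$.

The diffeomorphism $\Psi_g$ is $C^\beta$-close to the identity. Hence $\mathcal M_g$ has uniformly bounded $\beta$-smooth parametrizations and reach bounded below (Federer, 1959, Theorem 4.19). The density of $p^g$ is bounded below and is bounded in $C^{\beta-1}$. Since $\Psi_g$ is 2-Lipschitz, the Poincaré constant is at most four times that of $p^0$. Therefore $p^g\in\mathcal P$ for large $L$. Since $g$ is 1-Lipschitz,
$$|v-g(u)|\le2\operatorname{dist}(x,\mathcal M_g)\qquad\text{if }x=(u,v)\in\mathcal B\text{ and }\operatorname{dist}(x,\mathcal M_g)\le\tfrac12. \tag{2}$$

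Let $p^{\rm warm}$ be the uniform distribution on $\mathcal M_0\setminus\mathcal B$, convolved with $\phi_\sigma$. Then $p^{\rm warm}\le Cp^g_\sigma$ for every admissible $g$. This distribution does not depend on $g$, so it can be built into the sampler. The warm-start assertions of Theorems 1 and 2 therefore need no further argument.

Put $\Lambda=C_0\sqrt\lambda$, with $C_0$ large. For a finite measure $\mu$, define the truncated score
$$T_s[\mu](x)=\frac{\int_{|y-x|<\Lambda s}(y-x)\phi_s(x-y)\,d\mu(y)}{s^2\int_{|y-x|<\Lambda s}\phi_s(x-y)\,d\mu(y)},\qquad\text{with }0/0=0 .$$
It is bounded by $\Lambda/s$ and depends only on the restriction of $\mu$ to the open ball of radius $\Lambda s$ about $x$.

**Lemma A.1.** *Let $\eta\le s\le1$. Suppose that $|S|\le\Lambda/s$ everywhere and that $S(x)=T_s[p](x)$ whenever $\operatorname{dist}(x,\mathcal M)<\Lambda s$. Then $\|S-\nabla\log p_s\|_{L^q(p_s)}\le\eta$.*

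We will draw $g$ at random. The stored points are generated as $\Psi_g(Y_i^0)$, where the $Y_i^0\sim p^0$ are independent of $g$. Let $\mathcal Z\subset\mathbb R^d$ consist of the complement of $(0,1)^d$ and the $u$-coordinates of those $Y_i^0$ that lie in $\mathcal B$. Given the $Y_i^0$, the stored points depend on $g$ only through its values on $\mathcal Z$.

From now on, a *cube* is a half-open dyadic cube in $[0,1)^d$. A cube $I$ is *free* if $7I\cap\mathcal Z=\emptyset$. Let $H$ be the largest power of two not exceeding $c_Hm^{-1/d}$, where $c_H$ is a small constant.

**Lemma A.2.** *Let $g$ be random and admissible, let the scores be determined by $g$, and let $0<\rho\le H/8$. Call the output $X$* close *if $\operatorname{dist}(X,\mathcal M_g)\le\rho$, and* far *otherwise. Call it* central *if it lies above $\frac12I$ for a free cube $I$ of side $H$. There is a constant $c_*>0$ such that, if*
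$$\mathbb P(X\text{ is central and close})\le\mathbb P(X\text{ is far})+c_*, \tag{3}$$
*then some realization of $g$ satisfies, for all $\gamma\in(0,1]$,*
$$\mathbb E\,d_\gamma(\widehat p,p^g)\ge c_*\rho^\gamma,\qquad \mathbb E\,d_{\rm TV}(\widehat p,p^g_\sigma)\ge c_*-\mathbb P(\sigma|Z|>\rho).$$

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Put $w=\Lambda\sigma$, and let $\ell$ be the smallest power of two that is at least $w^{1/\beta}$. The hypothesis gives
$$\lambda\ell Q/H\le C\lambda^{-3/4}. \tag{4}$$
In particular, $w<\ell<H$ for small $\eta$.

For each cube $I$, let $\psi_I$ be a rescaled copy of a fixed smooth bump, equal to one on $I$ and supported in $3I$. Let $e$ be the first coordinate vector of $\mathbb R^{D-d}$, and define
$$g=e\sum_{r\ \rm dyadic,\ \ell\le r\le H}\ \ \sum_{I\text{ of side }r}a_r\xi_I\psi_I .$$
Here the $\xi_I$ are independent and uniform on $[-1,1]$, while $a_H=c_1H^\beta$ and $a_r=c_1r^\beta/\lambda$ for $r<H$. By bounded overlap, the layer of side $r$ has $C^\beta$ norm at most $Ca_rr^{-\beta}$. There are $O(\lambda)$ layers, so $g$ is admissible for small $c_1$.

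Take $S=T_\sigma[p^g]$. By Lemma A.1 it has all the properties stated in the theorem. Call a query $x\in\mathcal B$ a *hit* if $\operatorname{dist}(x,\mathcal M_g)<w$. Other queries in $\mathcal B$ return zero, and answers outside $\mathcal B$ do not depend on $g$.

For a cube $I$, let $\mathcal F_I$ be generated by the $Y_i^0$, the sampler's internal randomness, and all coefficients except $\xi_I$. The *$I$-erased run* is the execution in which every query above $5I$ is answered by zero. If $I$ is free, neither the stored points nor the answers to the remaining queries depend on $\xi_I$. So this run is $\mathcal F_I$-measurable. It agrees with the real run until the first hit above $5I$.

**Lemma B.1.** *Let $V_r$ be the expected number of free cubes $I$ of side $r$ for which the real run has a hit above $5I$. Then $V_H\le C\lambda\ell Q/H$.*

Set $\rho=a_H/8$. Fix a free cube $I$ of side $H$ and condition on $\mathcal F_I$. Let $\theta_I$ be the conditional probability of a hit above $5I$, and let $x^*$ be the output of the erased run. The real output differs from $x^*$ with probability at most $\theta_I$. There are two cases.

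- If $x^*$ is not above $I$, then $X$ is above $I$ with probability at most $\theta_I$.
- If $x^*$ is above $I$, then by (2) it is close with probability at most $2\rho/a_H=1/4$. Hence $X$ is above $I$ and close with probability at most $1/4+\theta_I$. It is above $I$ and far with probability at least $3/4-\theta_I$.

In both cases,
$$\mathbb P(X\text{ above }I\text{ and close}\mid\mathcal F_I)\le\mathbb P(X\text{ above }I\text{ and far}\mid\mathcal F_I)+2\theta_I .$$
Taking expectations and summing over the disjoint free cubes gives
$$\mathbb P(X\text{ is central and close})\le\mathbb P(X\text{ is far})+2V_H .$$
By Lemma B.1 and (4), condition (3) holds for small $\eta$. Moreover $\rho\asymp m^{-\beta/d}\ge\lambda^{2\beta}\sigma$, so $\mathbb P(\sigma|Z|>\rho)\le c_*/2$. Lemma A.2 completes the proof. $\square$

### B.2 Proof of Theorem 2

**The manifold.** Write $h=h_j$, and set
$$\ell=c_Hh/40,\qquad J=\lceil C_1\lambda\rceil,\qquad\omega=C_2J^2/\ell,\qquad a=c_2\,\omega^{-\beta},$$
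with $C_1,C_2$ large and $c_2$ small. Then $\ell\le H/(20Q)$ and $a\asymp(h/\lambda^2)^\beta$. By (1), for small $\eta$,
$$2\Lambda\sigma_j\le a<\ell. \tag{5}$$

In each cube $I$ of side $H$, with center $z_I$, consider the $Q+1$ shells
$$\{u:\ H/4+(2k-1)\ell\le|u-z_I|_\infty\le H/4+2k\ell\},\qquad1\le k\le Q+1 .$$
They surround $\frac12I$ and lie inside $I$, since $(2Q+3)\ell\le H/4$. Any two shells, in the same cube or in different cubes, are at distance at least $\ell$.

Choose smooth $\chi_{I,k}$, equal to one on the region enclosed by the $k$-th shell and to zero beyond that shell, with
$$|\partial^\nu\chi_{I,k}|\le(CJ/\ell)^{|\nu|},\qquad|\nu|\le J. \tag{6}$$
To obtain it, convolve the indicator of the intermediate cube with $J$ copies of a mollifier of radius $\ell/(2J)$, and place at most one derivative on each copy (Hörmander, 1983, Section 1.4). In the same way, choose $\zeta$ equal to one on $[0,1]^d$ and supported in $[-1/2,3/2]^d$, with $|\partial^\nu\zeta|\le(CJ)^{|\nu|}$ for $|\nu|\le J$.

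Identify the first two coordinates of $v$ with $\mathbb C$. For independent fair bits $\epsilon_{I,k}\in\{0,1\}$, define
$$\Theta=\sum_{I,k}\epsilon_{I,k}\chi_{I,k},\qquad g(u)=a\,\zeta(u)\exp\{\mathrm i(\omega u_1+\pi\Theta(u))\}.$$
The shells are disjoint, so the derivatives of $\Theta$ of positive order obey (6). Thus $|\partial^\nu g|\le Ca\omega^{|\nu|}$ for $|\nu|\le\lceil\beta\rceil$. Interpolation gives $\|g\|_{C^\beta}\le Ca\omega^\beta$, so $g$ is admissible for small $c_2$.

**Scores above the gap.** Let $g_0$ be the function obtained when all bits are zero.

**Lemma B.2.** *Let $j\ge2$. For every choice of bits and every $s\in[\sigma_{j-1},1]$,*
$$\|\nabla\log p_s^{g_0}-\nabla\log p_s^g\|_{L^q(p_s^g)}\le\eta .$$

For $k<j$ we take $S_k=\nabla\log p_{\sigma_k}^{g_0}$. These scores are accurate and do not depend on the bits.

**Scores below the gap.** Let $\mu^g$ be the image of $du/\operatorname{vol}(\mathcal M_0)$ on $[0,1]^d$ under $u\mapsto(u,-g(u))$. For $j\le k\le K$, take
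$$S_k=T_{\sigma_k}[p^g+\mu^g].$$
If $u\in[0,1]^d$, then $|g(u)+g(u')|\ge2a-|u-u'|$ for all $u'$. So the support of $\mu^g$ is at distance at least $a$ from $\mathcal M_g$. By (5), an open ball of radius $\Lambda\sigma_k$ cannot meet both sets. Lemma A.1 now shows that $S_k$ is accurate.

Above $[0,1]^d$, the measure $p^g+\mu^g$ depends on $g(u)$ only through the unordered pair $\{g(u),-g(u)\}$. Flipping one bit multiplies $g$ by $\pm1$ off the corresponding shell, so it changes this measure only above that shell. By (5), the $u$-projection of a ball of radius $\Lambda\sigma_k$ meets at most one shell. Therefore each answer depends on at most one bit, and the query determines which.

**The parity argument.** Condition on the $Y_i^0$ and the sampler's randomness. Reveal all bits of the cubes that are not free, which determines the stored points. At each query, reveal the bit on which its answer may depend. At the end, $X$ is determined and the unrevealed bits remain independent and fair.

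Suppose that $X=(u,v)$ lies above $\frac12I$ for a free cube $I$. At least one of the $Q+1$ bits of $I$ is unrevealed, and flipping it changes $g(u)$ to $-g(u)$. Take $\rho=a/4$. By (2), closeness requires $|v-g(u)|\le a/2$. Since $|g(u)|=a$, this holds for at most one of the two signs. Hence
$$\mathbb P(X\text{ is central and close})\le\mathbb P(X\text{ is far}).$$
Lemma A.2 gives the bound on $d_\gamma$. If $j\le K$, then (1) gives $\rho\ge c\lambda\sigma$, and the total variation bound follows too. $\square$

### B.3 Proof of Theorem 3

In this subsection and its lemmas we may take $\eta=\sigma^{A_0}$, so that $\lambda\asymp\log(1/\sigma)$. The letter $s$ denotes a level of the schedule. Constants in the lemmas may depend on a fixed number $R\ge1$, except where stated.

**Lemma B.3.** *If $A_0$ is large enough, the following holds for small $\sigma$. Given $x$ with $\operatorname{dist}(x,\mathcal M)\le Rs$, one can use $O(1)$ evaluations to estimate every $\partial^\nu\log p_s(x)$, $1\le|\nu|\le2\lceil\beta\rceil$, to within $\sigma^{\beta+3}$. The failure probability is at most $\sigma^{\beta+3}$.*

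**Lemma B.4.** *There is $C_*\ge1$, independent of $R$, such that the following holds for $s\le\sigma_*(R)$. In a chart, let $|u|\le9r_0$ and $|v-g(u)|\le Rs$. From $(u,v)$ and two successful uses of Lemma B.3, one can compute a polynomial $P$ of degree less than $\beta$ with*
$$|\partial^\nu(P-g)(u)|\le C_*s^{\beta-|\nu|},\qquad|\nu|<\beta .$$

The next lemma is a quantitative form of the familiar small-noise expansion; compare Li et al. (2025).

**Lemma B.5.** *Let $\alpha\ge1$, $F=\log p_\sigma$, $y\in\mathcal M$ and $|x-y|\le R\sigma^2$. Then*
$$(2\pi\sigma^2)^{(D-d)/2}p_\sigma(x)=f(y)+O(\sigma),\qquad\nabla F(x)=O(1),\qquad I_D+\sigma^2\nabla^2F(x)=\Pi_y+O(\sigma).$$

The sampler stops if it reaches the stated query budget, so it uses Lemma B.3 at most $C\lambda^3\sigma^{-1/2}$ times. All uses succeed except with probability at most $\sigma$, and we describe the algorithm on that event.

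Call a point *good* if it is within $C_*\sigma^2$ of $\mathcal M$. At a good point, Lemmas B.3 and B.5 give the tangent projector to within $O(\sigma)$. By (F3), $O(1)$ evaluations therefore produce a chart there.

**Step 1: Thinning the schedule.** Fix $\sigma_*=\sigma_*(C_*)$ sufficiently small. If $\sigma_j>\sigma_*$, advance $j$ to the first level that is at most $\sigma_*$. That level is at least $\sigma_*^\beta$, so the claimed bound changes only by a constant factor.

Starting from $\sigma_j$, repeatedly move from $s$ to the smallest level that is at least $s^\beta$. By hypothesis, each move makes progress until $\sigma$ is reached. Two consecutive moves lead from $s$ to a level below $s^\beta$. We may thus assume that only $O(\log\lambda)$ levels follow $\sigma_j$, and that they still satisfy $\sigma_{k+1}\ge\sigma_k^\beta$.

**Step 2: Locating the manifold.** Suppose that we have a chart, a good point $(u_0,v_0)$ in it with $|u_0|\le6r_0$, and a target $u$ with $|u|\le5r_0$.

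Let $s=\sigma_j$ and $\ell=cs^{1/\beta}$. We have $s\le\ell$ because $\sigma_*$ is small. The polynomial of Lemma B.4 predicts $g$ within distance $\ell$ of its base point with error at most
$$C\sum_{0\le k<\beta}s^{\beta-k}\ell^k+C\ell^\beta\le C'\ell^\beta\le s,$$
for small $c$. We can therefore reapply the lemma at the predicted point, and advance from $u_0$ to $u$ in steps of length $\ell$.

At $u$, descend through the levels. Level $\sigma_k$ gives $g(u)$ to within $C_*\sigma_k^\beta\le C_*\sigma_{k+1}$, so Lemma B.4 applies at the next level. We end with $g(u)$ to within $C_*\sigma^2$ and $\nabla g(u)$ to within $C\sigma$. Call this procedure *Locate*. Its cost is
$$O\big(\log\lambda+|u-u_0|\,\sigma_j^{-1/\beta}\big). \tag{7}$$

**Step 3: An atlas.** We construct good points $z_1,\dots,z_N$, with $N=O(1)$, whose closed balls of radius $2r_0$ cover $\mathcal M$. By discarding surplus stored points, assume $m\le\lceil\sigma^{-d}\rceil$.

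Suppose first that $m\ge C_3\lambda$, with $C_3$ large. By (F1) and a union bound over a net, the stored points are $C(\lambda/m)^{1/d}$-dense in $\mathcal M$ with probability at least $1-\sigma$. This radius is at most $r_0$. Take the $z_i$ to be a maximal $r_0$-separated subset of the stored points. Start each call to Locate from the stored point in the chart whose $u$-coordinate is nearest to the target.

Suppose next that $m<C_3\lambda$. Begin with one stored point as a center. For every center, call Locate on an $(r_0/2)$-net of $\{|u|\le5r_0\}$, starting from that center. Add a returned point as a new center whenever it is more than $r_0$ from all current centers. The centers are separated and bounded, so this stops after $O(1)$ calls.

At termination, every point of $\mathcal M$ within $5r_0$ of a center is within $r_0$ of a returned point, and hence within $2r_0$ of some center. The part of $\mathcal M$ covered by the closed $2r_0$-balls is thus both open and closed. By connectedness it is all of $\mathcal M$. Later calls also start from the center of their chart.

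In both cases, (7) shows that each call costs at most
$$C\lambda\big(1+m^{-1/d}\sigma_j^{-1/\beta}\big). \tag{8}$$

**Step 4: Density ratios.** Let $g_i$ be the graph function of the chart at $z_i$. For $|u|\le4r_0$, consider the path $y(t)=(tu,g_i(tu))$, $0\le t\le1$. By Lemma B.5, the derivative $\nabla F(y(t))\cdot y'(t)$ is bounded.

We claim that one call to Locate and one use of Lemma B.3 estimate this derivative to within $O(\sigma)$. Locate gives $\widehat y=y+O(\sigma^2)$ and $\widehat y'=y'+O(\sigma)$. Since $\Pi_yy'=y'$, Lemma B.5 gives $|\nabla^2F(x)y'|\le C/\sigma$ on the segment from $y$ to $\widehat y$. Hence
$$|\nabla F(\widehat y)\cdot\widehat y'-\nabla F(y)\cdot y'|\le|\nabla F(\widehat y)|\,|\widehat y'-y'|+C\sigma^{-1}|\widehat y-y|\le C\sigma .$$

Join two centers if they are within $4r_0$. This graph is connected because $\mathcal M$ is. Fix a route from $z_1$ to each $z_i$. A point $y=(u,g_i(u))$ with $|u|\le3r_0$ is then reached from $z_1$ by at most $N$ paths of the above form. The endpoints that correspond to a center lie within $O(\sigma^2)$ of it, so Lemma B.5 bounds the resulting mismatch in $F$ by $O(\sigma^2)$. Adding the derivatives along these paths gives a function $b=b_{i,u}$ with
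$$|b|\le\bar b,\qquad\int_0^1b(t)\,dt=F(y)-F(z_1)+O(\sigma^2), \tag{9}$$
where $\bar b$ is a constant. Each value $b(t)$ can be estimated to within $O(\sigma)$ by $O(1)$ calls.

**Step 5: Rejection sampling.** On $\mathcal M$, define the Lipschitz partition of unity
$$\varrho_i(y)=\frac{(3r_0-|y-z_i|)_+}{\sum_k(3r_0-|y-z_k|)_+},$$
whose denominator is at least $r_0$. Let $\operatorname{Jac}_i=\det(I_d+\nabla g_i^T\nabla g_i)^{1/2}\le2^d$. An ideal trial has three stages.

1. Draw $i$ uniformly from $\{1,\dots,N\}$ and $u$ uniformly from $\{|u|\le3r_0\}$. Put $y=(u,g_i(u))$.
2. Continue with probability $2^{-d}\varrho_i(y)\operatorname{Jac}_i(u)$.
3. Draw a Poisson process of rate $2\bar b$ on $[0,1]$. At each of its points $t$, flip a coin with success probability $(\bar b+b(t))/(2\bar b)$. Accept $y$ if all coins succeed.

The last stage succeeds with probability $\exp(-\bar b+\int_0^1b)$. A trial is therefore accepted with probability at least $c$. The factor $\operatorname{Jac}_i$ converts $du$ to volume measure, and $\sum_i\varrho_i=1$. By (9) and Lemma B.5, the accepted point has density proportional to $f(y)(1+O(\sigma))$. Its law is within $C\sigma$ of $p$ in total variation.

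The sampler repeats trials using the estimates of Steps 2 and 4, with probabilities clipped to $[0,1]$. Each coin probability is wrong by $O(\sigma)$. The ideal procedure flips $O(1)$ coins in expectation, so the two procedures can be coupled to make the same decisions except with probability $O(\sigma)$.

Stop if there are more than $C\lambda$ trials, or more than $C\lambda$ Poisson points in a trial. This has probability $O(\sigma)$. There are then $O(\lambda^2)$ calls to Locate, and (8) gives the query bound.

Let $\widehat y$ be the estimate of the accepted point, projected onto $\mathbb B_L(0)$, or zero if the sampler stopped. Return $X=\widehat y+\sigma Z$. Outside a set of stored samples of probability at most $\sigma$, we have coupled $\widehat y$ with $Y\sim p$ so that
$$\mathbb P(|\widehat y-Y|>C_*\sigma^2)\le C\sigma .$$
The total variation bound follows from $d_{\rm TV}(\mathcal N(y,\sigma^2I),\mathcal N(y',\sigma^2I))\le|y-y'|/\sigma$. Since $\widehat y$ and $Y$ are bounded, we also have $\mathbb E|X-Y|^\gamma\le C\sigma^\gamma$. This proves (a).

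**Step 6: Uniform accuracy.** For (b), only the walk in Step 2 changes. Given $|u|\le5r_0$, start at $v=0$, so that $|v-g(u)|\le2r_0$. Repeatedly replace $v$ by the $v$-component of $x+\sigma^2S(x)$, where $x=(u,v)$.

The point $x+\sigma^2\nabla F(x)$ is the mean of $Y\sim p$ given $Y+\sigma Z=x$. By (F1) and (F2), it is within $C\sigma$ of $\operatorname{Proj}x=(u',g(u'))$. Also $|u'-u|\le\operatorname{dist}(x,\mathcal M)\le|v-g(u)|$. Hence
$$|v_{\rm new}-g(u)|\le\tfrac14|v-g(u)|+C\sigma .$$
After $O(\lambda)$ iterations, Lemma B.4 applies with a constant $R$. So Locate costs $O(\lambda)$, and the total is $O(\lambda^3)$. $\square$

### B.4 Proofs of Corollaries 1 and 2

Put $x_k=\lambda^{-5}h_k$, so that $x_1=(\lambda^5m^{1/d}Q)^{-1}<1$. If (1) fails at an index $k\le K$, then
$$h_{k+1}=\min\{\sigma_k,h_1\}\ge\lambda^{-2\beta-1}h_k^\beta ,$$
and therefore
$$x_{k+1}\ge\lambda^{3\beta-6}x_k^\beta\ge x_k^\beta. \tag{10}$$

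For Corollary 1, let $j$ be the first index at which (1) holds. It exists because $\sigma_{K+1}=0$. By (10), $h_j/\lambda^2\ge x_j\ge x_1^{\beta^K}$, and Theorem 2 gives the result.

For Corollary 2, a sampler with worst-case total variation error below $c$ must violate (1) at every $j\le K$. Then (10) gives $\sigma\ge x_{K+1}\ge x_1^{\beta^K}$, which is the lower bound. For the upper bound, apply Theorem 3(a) with $j=1$ and $\sigma_k=\sigma^{\beta^{k-K}}$.

If $m$ and $Q$ are polylogarithmic, the lower bound forces $\beta^K\ge\log(1/\sigma)/O(\log\lambda)$. Conversely, $K=\lceil\log\log(1/\sigma)/\log\beta\rceil$ gives $\sigma^{-1/\beta^K}\le\exp(1)$. $\square$

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma A.1

Let $W=Y+sZ$ with $Y\sim p$. Then $\nabla\log p_s(W)=\mathbb E[-Z/s\mid W]$. By the definition of $T_s$,
$$\mathbb E\big[(-Z/s-S(W))\mathbf 1\{|Z|<\Lambda\}\mid W\big]=0 .$$
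On $\{|Z|\ge\Lambda\}$ we have $|S(W)|\le|Z|/s$. Jensen's inequality therefore bounds the error by
$$2s^{-1}\big\||Z|\mathbf 1\{|Z|\ge\Lambda\}\big\|_{L^q}\le C\eta^{-1}e^{-\Lambda^2/(4q)} .$$
This is at most $\eta$ for large $C_0$. $\square$

### C.2 Proof of Lemma A.2

Let $U^\rho$ denote the closed $\rho$-neighborhood of $U$, and put
$$\Delta=\sup_{U\text{ closed}}\{p^g(U)-\widehat p(U^\rho)\}.$$
The test function $(\rho^\gamma-\operatorname{dist}(\cdot,U)^\gamma)_+$ shows that $d_\gamma(\widehat p,p^g)\ge\rho^\gamma\Delta$. Also $p^g_\sigma(U^\rho)\ge p^g(U)-\mathbb P(\sigma|Z|>\rho)$, so $d_{\rm TV}(\widehat p,p^g_\sigma)\ge\Delta-\mathbb P(\sigma|Z|>\rho)$. It suffices to prove $\mathbb E\Delta\ge c_*$, where the expectation includes $g$.

The cubes $I$ of side $H$ with $7I\subset(0,1)^d$ have total volume at least $(1-8H)^d$. Each fails to be free with probability at most $m(7H)^d/\operatorname{vol}(\mathcal M_0)$. For small $c_H$, the free cubes of side $H$ thus have expected total volume at least $1/2$.

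Let $U$ be the part of $\mathcal M_g$ above the sets $\frac14I$ for these cubes. Then
$$\mathbb E\,p^g(U)\ge\frac{4^{-d}}{2\operatorname{vol}(\mathcal M_0)}=:3c_* .$$
Every point of $U^\rho$ is central and close. Using the set $\mathcal M_g$ in the definition of $\Delta$ gives $\mathbb P(X\text{ is far})\le\mathbb E\Delta$. Hence, by (3),
$$3c_*\le\mathbb E\Delta+\mathbb P(X\text{ is central and close})\le2\,\mathbb E\Delta+c_* .\qquad\square$$

### C.3 Proof of Lemma B.1

List the hits in order, with $u$-coordinates $u^{(1)},u^{(2)},\dots$. Let $\delta_t$ be the sup-norm distance from $u^{(t)}$ to $\mathcal Z\cup\{u^{(1)},\dots,u^{(t-1)}\}$, and call a nearest point its *parent*. Define
$$\mathcal L(r)=\mathbb E\sum_t\min(\delta_t,r).$$
Below, $r\in[\ell,H]$ is dyadic.

**Cubes with hits.** Suppose that $I$ is free, has side $r$, and has a hit above $5I$. Following parents from this hit leads to $\mathcal Z$, and hence out of $7I$. The hits visited before leaving $7I$ have $\sum\delta_t\ge r$, and so $\sum\min(\delta_t,r)\ge r$. Each hit lies above $7I$ for at most $8^d$ cubes of side $r$. Thus
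$$V_r\le C\mathcal L(r)/r\le C\mathcal L(4r)/r. \tag{11}$$

**First hits.** Let $E_I$ be the event that there is a hit above $5I$ and that the first such hit lies above $I$. Condition on $\mathcal F_I$, with $I$ free of side $r$. The queries of the erased run above $5I$ form a fixed list $x_1,\dots,x_N$. Let $\tau$ be the first index at which $x_\tau$ is a hit for the real $g$, with $\tau=\infty$ if there is none. Conditionally on $\mathcal F_I$, put
$$\theta_I=\mathbb P(\tau<\infty),\qquad b_I=\mathbb P(E_I),\qquad n_I=\mathbb E\min(\tau,N).$$
The real run makes at least $\min(\tau,N)$ queries above $5I$. By (2) and the uniform law of $\xi_I$, a fixed point above $I$ is a hit with probability at most $\kappa_r=2w/a_r$. We claim that
$$b_I^2\le4\kappa_r\theta_In_I. \tag{12}$$

If $\theta_I\le1/2$, then $n_I\ge N/2$, so $b_I\le\kappa_rN\le2\kappa_rn_I$. Multiplying by $b_I\le\theta_I$ gives (12). If $\theta_I>1/2$, use $\mathbb P(E_I,\ \tau\le t)\le\kappa_rt$ to obtain
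$$n_I\ge\mathbb E[\tau\mathbf 1_{E_I}]\ge\int_0^\infty(b_I-\kappa_rt)_+\,dt=\frac{b_I^2}{2\kappa_r},$$
which again gives (12).

Each query lies above $5I$ for at most $6^d$ cubes of side $r$. Summing over the free cubes of that side, we have $\mathbb E\sum n_I\le6^dQ$ and $\mathbb E\sum\theta_I=V_r$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\#\{I\text{ free of side }r:\ E_I\text{ occurs}\}\le C\sqrt{\kappa_rQV_r}. \tag{13}$$

**The recursion.** If $\delta_t>4r$, then $u^{(t)}\in(0,1)^d$. Let $I$ be the cube of side $r$ that contains it. The set $7I$ lies within sup-norm distance $4r$ of $u^{(t)}$. So $I$ is free, and this hit is the first above $5I$. Distinct such hits give distinct cubes. By (11) and (13),
$$\mathcal L(8r)-\mathcal L(4r)\le4r\,\mathbb E\,\#\{t:\delta_t>4r\}\le C\sqrt{r\kappa_rQ\,\mathcal L(4r)} .$$
Consequently,
$$\sqrt{\mathcal L(8r)}\le\sqrt{\mathcal L(4r)}+C\sqrt{r\kappa_rQ}.$$
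Since $w\le\ell^\beta$, we have $r\kappa_r\le C\lambda\ell(\ell/r)^{\beta-1}$. Also $\mathcal L(4\ell)\le4\ell Q$. Summing the geometric series gives $\mathcal L(4H)\le C\lambda\ell Q$, and (11) completes the proof. $\square$

### C.4 Proof of Lemma B.2

Let $\varphi_g$ be the characteristic function of $p^g$. For $\xi=(\xi_u,\xi_v)$,
$$\varphi_g(\xi)=\varphi_0(\xi)+\frac1{\operatorname{vol}(\mathcal M_0)}\sum_{N\ge1}\frac{\mathrm i^N}{N!}\int e^{\mathrm i\xi_u\cdot u}\,(\xi_v\cdot g(u))^N\,du .$$
Suppose that $|\xi|\le J/\sigma_{j-1}$. Since $h\le\sigma_{j-1}$, we have $|\xi|\le\omega/2$ and $a|\xi|\le1$. The terms with $N>J$ contribute at most $Ce^{-J}$.

For $N\le J$, the binomial theorem expresses $(\xi_v\cdot g)^N$ as a linear combination of the functions
$$\zeta^N\exp\{\mathrm ik(\omega u_1+\pi\Theta)\},\qquad|k|\le N .$$
The coefficients do not depend on the bits, and their absolute values sum to at most $(a|\xi|)^N\le1$. The term with $k=0$ does not depend on the bits at all.

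For $k\ne0$, put $G=\zeta^Ne^{\mathrm i\pi k\Theta}$. For $l\le J$, the Leibniz rule gives $|\partial_1^l\zeta^N|\le(CJ^2)^l$. Faà di Bruno's formula has at most $l^l$ terms, indexed by set partitions, so (6) gives $|\partial_1^le^{\mathrm i\pi k\Theta}|\le(CJ^2|k|/\ell)^l$. Therefore
$$|\partial_1^JG|\le(CJ^2|k|/\ell)^J,$$
with $C$ independent of $J$, $C_1$ and $C_2$. The remaining exponential has frequency at least $|k|\omega/2$ in $u_1$. Integrating by parts $J$ times bounds the integral by $C(2CJ^2/(\ell\omega))^J$, which is at most $Ce^{-J}$ for large $C_2$. We conclude that
$$|\varphi_g(\xi)-\varphi_{g_0}(\xi)|\le Ce^{-J}\qquad\text{for }|\xi|\le J/\sigma_{j-1}.$$

Write $f_1=p_s^g$ and $f_0=p_s^{g_0}$. For all other $\xi$ we have $s|\xi|>J$. Since $\eta\le s\le1$, Fourier inversion gives
$$\|f_1-f_0\|_\infty+\|\nabla f_1-\nabla f_0\|_\infty\le\delta:=C\eta^{-D-1}e^{-J}.$$

Both scores are bounded by $M(x)=(|x|+L)/s^2$. On $\{f_1\ge\sqrt\delta\}$,
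$$|\nabla\log f_1-\nabla\log f_0|\le\frac{|\nabla f_1-\nabla f_0|+|\nabla\log f_0|\,|f_1-f_0|}{f_1}\le\sqrt\delta\,(1+M).$$
The complementary set has $f_1$-probability at most $\delta^{1/4}\int\sqrt{f_1}\le C\delta^{1/4}$. The last bound follows from Cauchy–Schwarz with weight $(1+|x|)^{D+1}$, because $f_1$ has bounded moments. On that set, bound the difference of the scores by $2M$ and apply Cauchy–Schwarz again. The total $L^q(f_1)$ error is at most $C\eta^{-2}\delta^{1/(8q)}$, which is at most $\eta$ for large $C_1$. $\square$

### C.5 Proof of Lemma B.3

Let $N=2\lceil\beta\rceil$ and $B=\beta+3$, and set
$$b_1=B+2N+3,\qquad b_2=Nb_1+B+5,\qquad A_0=(D+2)b_2 .$$
The derivatives of order $k$ of $\log p_s(x)+|x|^2/(2s^2)$ are conditional cumulants of $Y/s^2$. Since $|Y|\le L$, they are bounded by $C_k\sigma^{-2k}$.

Apply forward differences with step $\sigma^{b_1}$ to the score. These use $O(1)$ nodes and have truncation error at most $C\sigma^{b_1-2N-2}=C\sigma^{B+1}$.

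For each node, evaluate the estimated score at a uniformly random point of the ball of radius $\sigma^{b_2}$ around it. These balls lie within $(R+1)s$ of $\mathcal M$, where $p_s\ge c_R$ by (F1). By Markov's inequality, the score error at the random point exceeds $\sigma^{b_2}$ with probability at most
$$C_R\,\eta^2\sigma^{-(D+2)b_2}=C_R\,\sigma^{A_0}.$$
Otherwise, the value at the node is known to within $C\sigma^{b_2-4}$. Differencing amplifies this error to at most $C\sigma^{b_2-4-Nb_1}=C\sigma^{B+1}$. The lemma follows for small $\sigma$. $\square$

### C.6 Proof of Lemma B.4

Let $x=(u,v)$, and let $(U,V)$ have the law of $(Y-x)/s$ given $Y+sZ=x$. Its cumulant generating function is
$$z\mapsto\log p_s(x+sz)-\log p_s(x)+|z|^2/2 .$$
By (F1), the normalizing constant $\int e^{-|y-x|^2/(2s^2)}dp(y)$ lies between $c_Rs^d$ and $C_Rs^d$, and every fixed moment of $(U,V)$ is at most $C_R$. Moments are polynomials in cumulants. Hence Lemma B.3 determines all moments of order at most $2\lceil\beta\rceil$ to within $C_R\sigma^{\beta+3}$.

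Let $\mathbf b(U)$ be the vector of monomials in $U$ of degree less than $\beta$. For $|z|\le1$, the point $(u+sz,g(u+sz))$ is within $(R+2)s$ of $x$. So the law of $U$ dominates $c_R$ times Lebesgue measure on the unit ball, and
$$\Gamma=\mathbb E[\mathbf b(U)\mathbf b(U)^T]\succeq c_RI .$$

Let $G$ be the Taylor polynomial of $g$ at $u$ of degree $\lceil\beta\rceil-1$. When $Y$ lies in the chart,
$$\Big|V-\frac{G(u+sU)-v}{s}\Big|\le Cs^{\beta-1}|U|^\beta .$$
The conditional probability that $Y$ lies outside the chart is at most $C_Rs^{-d}e^{-r_0^2/(2s^2)}$. On that event, all quantities above are bounded by powers of $1/s$.

The regression coefficients $\Gamma^{-1}\mathbb E[\mathbf b(U)V^T]$ therefore differ by at most $C_Rs^{\beta-1}$ from the coefficients of $z\mapsto(G(u+sz)-v)/s$. The same holds with estimated moments. Undoing the scaling gives a polynomial $P$ with $|\partial^\nu(P-g)(u)|\le C_Rs^{\beta-|\nu|}$.

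Choose $\sigma_*(R)$ so that $C_R\,\sigma_*(R)^{\beta-1}\le1$. Then $|P(u)-g(u)|\le s$. Repeating the procedure at $(u,P(u))$, now with $R=1$, gives a constant $C_*$ independent of $R$. $\square$

### C.7 Proof of Lemma B.5

By (F1), write points of $\mathcal M$ near $y$ as $y'=y+\sigma z+N_y(\sigma z)$, with $z\in T_y\mathcal M$ and $|z|\le c/\sigma$. Then
$$\frac{y'-x}\sigma=z+O\big(\sigma(1+|z|^2)\big),$$
and the tangential part of the error is at most $R\sigma$. Every point on the segment from $z$ to $(y'-x)/\sigma$ thus has norm between $|z|-R\sigma$ and $C(1+|z|)$.

Since $f$ is Lipschitz, the density times the volume Jacobian equals $f(y)+O(\sigma|z|)$. The rest of $\mathcal M$ contributes an exponentially small amount to the integral below. For each fixed polynomial $\psi$, the mean value theorem therefore gives
$$\sigma^{-d}\int\psi\Big(\frac{y'-x}\sigma\Big)e^{-|y'-x|^2/(2\sigma^2)}\,dp(y')=f(y)\int_{T_y\mathcal M}\psi(z)e^{-|z|^2/2}\,dz+O(\sigma).$$

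Taking $\psi=1$ proves the first assertion. Linear and quadratic $\psi$ show that, given $Y+\sigma Z=x$, the vector $(Y-x)/\sigma$ has mean $O(\sigma)$ and covariance $\Pi_y+O(\sigma)$. This mean equals $\sigma\nabla F(x)$ and this covariance equals $I_D+\sigma^2\nabla^2F(x)$, which proves the other two assertions. $\square$
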